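# Approximation Below 2 for the Biased Traveling Salesman Problem with Uniform Bias or Bias Bounded Away from One

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the biased traveling salesman problem (BTSP), the points of a metric space are divided into two classes, and each edge between the classes has its length multiplied by a bias factor of at least one. The best ratio in the literature is $2\alpha+\varepsilon\approx 3$, where $\alpha$ is the ratio for the metric TSP. For every fixed $\varepsilon>0$, we give a polynomial-time algorithm with ratio
$$2-\delta\,\frac{\beta-1}{\beta+5}+\varepsilon ,\qquad \delta=2.5\cdot10^{-7},$$
where $\beta$ is the smallest bias factor. This yields a constant ratio below $2$ whenever the bias factors are bounded away from one. When all bias factors are equal, whatever their value, we obtain the ratio $2-10^{-8}$. With no assumption on the bias factors, the guarantee is $2+\varepsilon$. The algorithm greedily removes pieces of bounded complexity and then corrects the remaining parities with one matching.

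**Index Terms:** Approximation algorithms, biased triangle inequality, bipartitioned networks, traveling salesman problem.

## I. Introduction

The traveling salesman problem (TSP) asks for a cheapest Hamiltonian cycle in a complete graph on a set $V$ of $N$ vertices. For arbitrary costs it has no constant-factor approximation unless P = NP [1]. For metric costs, Christofides [2] and Serdyukov [3] obtained the ratio $3/2$, and the best ratio $\alpha$ is now slightly smaller [4].

### A. Background and Motivation

The BTSP was introduced by Mohan, Ramani and Mishra [5]. Its input is a metric $w$ on $V$, a partition of $V$ into nonempty classes $V_1,V_2$, and a bias factor $\beta(u,v)\ge1$ for each *cross edge* $uv$ with $u\in V_1$ and $v\in V_2$. A cross edge costs $\hat w(uv)=\beta(u,v)w(uv)$, and any other edge costs $\hat w(uv)=w(uv)$. We fix an optimal Hamiltonian cycle $\sigma^*$ and write $\mathrm{OPT}=\hat w(\sigma^*)$.

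The ratio $7/2$ was obtained in [5]. Zhao, Duong, Hong and Shin [6] improved it to $2\alpha+\varepsilon$. When $\sigma^*$ has many cross edges, their algorithm tours the two classes separately.

The factor $2$ is a natural limit for such methods. Separate tours lose this factor when every location holds one vertex of each class. A comparison with the minimum spanning tree alone loses it already for collinear points. The usual way to pass $2$ is to match the odd vertices of a tree, but here the matching may have to join different classes, and the resulting walk cannot be shortcut freely.

### B. Contributions

*1) Ratios below 2.* Theorem 1 gives the ratio $2-\delta(\beta-1)/(\beta+5)+\varepsilon$ when all bias factors are at least $\beta$. It suffices that the cross edges of $\sigma^*$ have bias at least $\beta$ on average, weighted by length. Corollary 1 gives $2-10^{-8}$ when all bias factors are equal.

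*2) A peeling technique.* We build two connected graphs, each with correct parities on one class. One matching of cost at most $\mathrm{OPT}/2$ completes either of them. A spanning tree provides two such graphs of average cost $\frac32\mathrm{OPT}$, apart from a surcharge on cross edges, and this gives the factor $2$. We then show that the tree is cheap, or a piece of bounded complexity lowers this average, or a prize-collecting tour already beats $2$.

*3) Limitations.* We do not obtain a ratio below $2$ for all instances. If an instance mixes nearly unbiased cross edges with strongly biased ones, our guarantee may be only $2+\varepsilon$. The degree of the polynomial running time is a very large constant.

Section II reviews related work, and Section III sets up notation. Section IV presents the algorithm, Section V completes its analysis, and Section VI concludes.

## II. Related Work

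### A. The Biased TSP

Table I compares the guarantees for two classes. For a fixed number $k$ of classes, Zhao et al. [7] give an $O(k)$-approximation. They also give an $(\alpha+2+\varepsilon)$-approximation for the two-class path variant.

From [6] we take the case distinction on the number of cross edges of $\sigma^*$: few cross edges can be enumerated, and among many there is a cheap disjoint pair. Tree doubling with restricted shortcuts appears in [5] and, for the relaxed triangle inequality, in [8].

**Table I. Approximation ratios for the BTSP**

| Bias factors | Ratio | Source |
|---|---|---|
| arbitrary | $7/2$ | [5] |
| arbitrary | $2\alpha+\varepsilon$ | [6] |
| at least $\beta\ge 1$ | $2-\delta\frac{\beta-1}{\beta+5}+\varepsilon$ | Theorem 1 |
| all equal | $2-10^{-8}$ | Corollary 1 |

### B. Variants of the Metric TSP

We use two results as black boxes.

*1) The $\Phi$-TSP.* Suppose we are given a metric and a constant number of disjoint pairs of terminals. We seek a shortest multigraph whose odd vertices are exactly the terminals, in which each pair is connected and every vertex is connected to a terminal. This is a case of the $\Phi$-TSP of Traub, Vygen and Zenklusen [9]. Their reduction, applied to [2], gives a polynomial-time $1.6$-approximation.

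*2) The prize-collecting TSP.* Given a metric, a root and nonnegative vertex penalties, we seek a cycle through the root that minimizes its length plus the penalties of the vertices it misses. Blauth, Klein and Nägele [10] give a polynomial-time $1.599$-approximation.

### C. Greedy Contraction

Improving a spanning tree by contracting small components is the method of Zelikovsky [11] and of Berman and Ramaiyer [12] for Steiner trees. Traub and Zenklusen [13] used a related method to pass the factor $2$ for tree augmentation. Cutting a tree at every $k$th level, and charging branch nodes along disjoint paths to leaves, is due to Borchers and Du [14]. Lemmas 9 and 11 adapt that idea.

## III. Bipartitioned Networks

### A. Basic Graph-Theoretic Notation

Graphs may have parallel edges, and loops created by shortcutting are discarded. We write $\uplus$ for multiset union and extend functions on edges or vertices to sets by summation. The cross edges of $H$ are denoted by $E_c(H)$, and $N_c=|E_c(\sigma^*)|$. A multigraph is *even* if all its degrees are even.

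We use two standard facts.

- **(F1)** In a connected graph, any even number of vertices can be paired by edge-disjoint paths. In a tree, an edge is used exactly when it splits these vertices into two odd sets.
- **(F2)** Every subset of $V$ of even size has a perfect matching of $w$-length at most $w(\sigma^*)/2\le\mathrm{OPT}/2$ [2], [3].

### B. Neutral Vertices and Switches

An *extended instance* has, besides $V_1$ and $V_2$, a set $V_0$ of *neutral* vertices. Only edges between $V_1$ and $V_2$ are cross edges, and they satisfy $\hat w\ge w$. All other edges are *plain* and satisfy $\hat w=w$. To *neutralize* a vertex is to move it to $V_0$, so that its edges become plain.

A non-neutral vertex is *good* in a multigraph if it meets at most one cross edge, or if it meets exactly two cross edges and no other edge. An *admissible tour* is a connected, spanning, even multigraph in which all non-neutral vertices are good.

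**Lemma 1 (Shortcutting).** Let $H$ be connected and even, with all non-neutral vertices good. Then $H$ can be shortcut to a closed walk on the same vertices that visits each non-neutral vertex once, has the same cross edges, and costs no more. In particular, an admissible tour of the original instance yields a Hamiltonian cycle of no greater cost.

*Proof.* Take an Euler tour. A non-neutral vertex of degree at least four meets at most one cross edge, so one of its visits uses two plain edges. The two neighbors at this visit lie in its class or are neutral. Skipping the visit therefore creates a plain edge, keeps all vertices good, and does not increase the cost. Repeat. ∎

A *switch* is a neutral vertex or a pair of vertex-disjoint cross edges $e,f$. Its *size* is $0$ in the first case. In the second case it is $\hat w(e)+\hat w(f)$ plus the $w$-distance between $e$ and $f$. Define
$$\rho(v)=\min_s\{\,\text{size of } s+w\text{-distance from } v \text{ to } s\,\},$$
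where $s$ ranges over the switches. Then $|\rho(u)-\rho(v)|\le w(uv)$. For an edge, put $\rho(uv)=\max\{\rho(u),\rho(v)\}$.

**Lemma 2 (Cheap Switches).** Let $Q$ be a closed walk that contains a switch and visits each non-neutral vertex at most once. Then $\rho(E_c(Q))\le3\hat w(Q)$.

*Proof.* Starting with a cross edge $e$, follow $Q$ until it reaches a neutral vertex or completes a cross edge disjoint from $e$. The cost of this stretch is at least $\rho(e)$.

The stretch contains at most three cross edges. Indeed, if the third one met $e$, then $Q$ would have exactly three cross edges and no neutral vertex, which parity forbids. Hence each edge of $Q$ lies in at most three stretches. ∎

**Lemma 3 (Undoing Neutralization).** Let $Y$ be a forest in an extended instance $I$, and suppose each tree of $Y$ contains the vertices of a designated switch. Let $b$ be the total cost of the cross edges in these switches. Let $H$ be an admissible tour of the instance in which $V(Y)$ is neutralized.

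Then $H$ can be turned in polynomial time into an admissible tour of $I$ at additional cost at most $4w(Y)+b$. In the new tour, every cross edge meeting $V(Y)$ belongs to a designated switch.

*Proof.* Replace each tree by two copies, and regard the nodes of copy $i$ as having class $i$. Consider an edge of $H$ with an end in $V(Y)$. If its other end lies in $V_i\setminus V(Y)$, attach it to copy $i$. Otherwise, attach its ends in $V(Y)$ to copy 1.

The number of edge ends attached to a tree is even, so its two copies receive numbers of equal parity. Treat each tree as follows.

- If its switch is a pair $e,f$, add $e$ between the appropriate nodes of the two copies. Add $f$ as well if the common parity is even. Each copy now has an even number of odd nodes. By (F1), doubling some of its edges makes all its nodes even.
- If its switch is a neutral vertex $z$, double edges in each copy so that all nodes except the copy of $z$ become even. The two copies of $z$ then have equal parity.

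Identify the two copies of each neutral vertex. Let each $v\in V_i\cap V(Y)$ be represented by its node in copy $i$, and call its other node a ghost. The multigraph is connected and even, and the added cost is at most $4w(Y)+b$.

All neighbors of a ghost in copy $i$ have class $i$ or are neutral. Skipping all ghosts in an Euler tour therefore creates only plain edges. Each vertex of $Y$ now meets at most one cross edge, and the other non-neutral vertices remain good. ∎

To *open* $v$ is to neutralize $v$ and the vertices of a switch attaining $\rho(v)$. Its *price* is $5\rho(v)$. These vertices are spanned by a connected graph of $w$-length at most $\rho(v)$.

Take the union of these graphs over a sequence of openings. Each component contains a switch of the starting instance, namely the one used by its earliest opening. Lemma 3, applied to a spanning forest of the union, gives:

- **(F3)** Openings can be undone in an admissible tour at additional cost at most their total price.

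## IV. The Approximation Algorithm

### A. Algorithm Overview

Fix $0<\varepsilon\le1$ and let $N_0=\lceil15/\varepsilon\rceil$. If $N_c\le N_0$, we enumerate the cross edges of $\sigma^*$.

Otherwise $\sigma^*$ contains two disjoint cross edges. We open a vertex $r$ minimizing $\rho$, and call the resulting instance $I_0$. By Lemma 2, the price is
$$p_0=5\rho(r)\le 15\,\mathrm{OPT}/N_c\le\varepsilon\,\mathrm{OPT}.\tag{1}$$
We then run two algorithms. DoubleTree gains when $\sigma^*$ pays much for bias. Peel gains when the cross edges of $\sigma^*$ have small total $w$-length.

> **Algorithm 1**
> 1. Run Small$(\ell)$ for each positive even $\ell\le N_0$.
> 2. If the instance has a switch, construct $I_0$ and run DoubleTree and Peel.
> 3. Return the cheapest Hamiltonian cycle found.

### B. The Algorithm Small$(\ell)$

This is the enumeration of [6, Lemma 1], phrased through the $\Phi$-TSP.

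**Lemma 4 (Small).** For fixed $\ell$, if $N_c=\ell$, then a Hamiltonian cycle of cost at most $1.6\,\mathrm{OPT}$ can be found in polynomial time.

*Proof.* Guess the cross edges of $\sigma^*$ in cyclic order, and set aside the vertices that meet two of them. In each class, the other vertices are covered by subpaths of $\sigma^*$ with known, distinct ends. Approximate the $\Phi$-TSP on these vertices, with these ends as terminal pairs. The two solutions and the guessed edges form an admissible tour of cost at most $1.6\,\mathrm{OPT}$. Apply Lemma 1. ∎

### C. The Algorithm DoubleTree

**Lemma 5 (DoubleTree).** A Hamiltonian cycle of cost at most $\mathrm{OPT}+w(\sigma^*)+p_0$ can be found in polynomial time.

*Proof.* Let $R$ be a spanning tree of the original instance minimizing $\hat w+w$. Root it at $r$, and let $R_v$ be the subtree at $v$. For a path $P$ with ends $x,y$, put
$$\ell_v(P)=\hat w(P)+w(xv)+w(yv).$$
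Call $P$ *mixed* if $x$ and $y$ lie in different classes. We construct, bottom-up, a path $P_v$ through the vertices of $R_v$ that is mixed or has $v$ as an end, and that satisfies $\ell_v(P_v)\le\hat w(R_v)+w(R_v)$.

Take the one-vertex path $v$ and the paths $P_u$ of the children $u$ of $v$. We have $\ell_v(P_u)\le\ell_u(P_u)+2w(uv)$. Joining two paths at ends of the same class does not increase the sum of the values $\ell_v$.

*Case 1: some $P_u$ is mixed.* View the paths as edges of a multigraph whose two nodes are the classes. This multigraph is connected, so it has an Euler trail, along which we join the paths. An open trail gives a mixed path. A closed trail can be started with the path $v$.

*Case 2: no $P_u$ is mixed.* Join the paths whose ends are in the class of $v$ into one path starting at $v$. If other paths remain, join them into one path starting at a child $u$, and add the edge $uv$. The result is mixed. The last step increases the sum by $\hat w(uv)-w(uv)$, which the bound allows.

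Finally, connect both ends of $P_r$ to $r$. This gives an admissible tour of $I_0$ of cost at most $\hat w(R)+w(R)\le\mathrm{OPT}+w(\sigma^*)$. Apply (F3) and Lemma 1. ∎

### D. The Algorithm Collect

This subroutine of Peel is useful when the cross edges of a good tour lie on cycles of small total cost.

**Lemma 6 (Collect).** Let $I$ be an extended instance with a neutral vertex. Let $C$ be a closed walk through all its vertices that visits each non-neutral vertex once. Let $Z$ be an even multigraph with $E_c(Z)=E_c(C)$. Without knowing $C$ or $Z$, one can find in polynomial time an admissible tour of $I$ of cost at most $1.6\,(w(C)+20\hat w(Z))$.

*Proof.* For a non-neutral $v$, let $\pi(v)$ be the least total cost of two distinct cross edges $vx,vy$, or $\infty$ if there is no such pair. Call $v$ *optional* if $\rho(v)>2\pi(v)$, and call $\{v,x,y\}$ its triple.

The triples of optional vertices are disjoint. Suppose that those of $v\ne v'$ meet, where $\pi(v)\ge\pi(v')$. Their cross edges form a connected bipartite graph that is not a star, so it contains a path with three edges. The outer edges of this path form a switch, and one of them meets $v$. Hence $\rho(v)\le\pi(v)+\pi(v')\le2\pi(v)$, a contradiction.

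*Algorithm.* Give each plain edge the length $w$, and each cross edge $uv$ the length $w(uv)+5\min\{\rho(u),\rho(v)\}$. Give each optional vertex $v$ the penalty $2\pi(v)$, and all other vertices a prohibitive penalty. Approximate the prize-collecting TSP in the shortest-path metric, with a neutral root, and expand the solution into a closed walk.

For each cross edge of this walk, open the end with smaller $\rho$. The walk now has only plain edges. For each missed vertex $v$, add the triangle on its triple, at cost at most $2\pi(v)$. Since the triples are disjoint, the other two vertices of the triple are not optional and lie on the walk. The result is thus an admissible tour. By (F3), we obtain an admissible tour of $I$ that costs at most the prize-collecting objective.

*Cost.* It remains to exhibit a prize-collecting solution of value at most $w(C)+20\hat w(Z)$. Start from $C$, and decompose $Z$ into cycles. If a cycle $Q$ contains a switch, its cross edges add at most $15\hat w(Q)$ to the length, by Lemma 2.

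Any other cycle $Q$ with cross edges has exactly two. They are the two edges of $C$ at one vertex $v$, and $\pi(v)\le\hat w(Q)$. If $v$ is optional, skip it in $C$ and pay at most $2\hat w(Q)$. Otherwise the two edges add at most $10\rho(v)\le20\hat w(Q)$. The skips use disjoint pairs of edges, so each creates a plain edge. ∎

### E. The Algorithm Peel

In any extended instance, define the *surcharged cost*
$$c(e)=\begin{cases}\hat w(e)+3w(e),& e \text{ a cross edge},\\ w(e),& e\text{ plain}.\end{cases}$$
Let $U=\mathrm{OPT}+3w(E_c(\sigma^*))$ be the surcharged cost of $\sigma^*$ in the original instance.

Peel maintains a *residual instance* $I$, initially $I_0$, and multigraphs $S_1,S_2$, initially empty. It neutralizes some vertices of $I$ and deletes others. We write $I^+$ for $I$ with the deleted vertices restored.

**Definition 1 (Piece).** A *piece* of $I$ is a connected multigraph $P$ whose vertices are split into an *interior* $A$ and a nonempty *border* $B$, and whose edges are split into $Z_P$ and $F_P$. All edges of $F_P$ are plain. Every interior vertex is non-neutral, is good in $P$, and has even degree in $Z_P$. The *price* of the piece is
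$$p(P)=c(Z_P)+\tfrac32c(F_P)+5\rho(B).$$

*Peeling* $P$ consists of three steps.

1. For $i=1,2$, add $P$ to $S_i$, together with a second copy of each edge of $F_P$ that has an end in $V_{3-i}$.
2. Open all vertices of $B$, using switches of $I$.
3. Delete from $I$ the vertices of $A$ that are still non-neutral.

Let $G$ be the total price of the pieces peeled so far. The following invariants hold in $I^+$.

- **(I1)** $S_1$ and $S_2$ have the same components, and each component contains a neutral vertex. Their non-neutral vertices are exactly the deleted vertices.
- **(I2)** Deleted vertices are good in $S_i$, and all odd vertices of $S_i$ lie in $V_i\cup V_0$.
- **(I3)** The sum of $\frac12(\hat w(S_1)+\hat w(S_2))$ and the prices of the openings in step 2 is at most $G$.

For (I3), note that a plain edge is doubled for at most one value of $i$.

Join two neutral vertices by a free *link* if they lie in the same component of $S_1$. Let $\tau$ be the least $c$-cost of an edge set that, together with the links, connects $I$. Let $\tau_P$ be its value after peeling $P$. We call $P$ *profitable* if
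$$\tfrac32(\tau-\tau_P)>1.002\,p(P).$$

For a vertex set $X\supseteq V_0$ of $I$, let $T_X$ be a shortest spanning forest of plain edges with exactly one vertex of $X$ in each tree. Ties are broken by a fixed order. Put $T=T_{V_0}$. Since $T_X$ is a minimum spanning tree after contracting $X$, we have $T_X\subseteq T$.

A piece is *$K$-bounded* if:

- at most $K$ edges of $T$ leave $A$; and
- $P$ arises from $T[A]$ by deleting at most $K$ edges and adding at most $K$ edges.

These pieces can be listed in time $N^{O(K)}$. Indeed, $A$ avoids the roots of $T$, so it is determined by the edges of $T$ leaving it. Also, by parity, $Z_P$ is determined by which of the added edges it contains. From now on, $K$ is the absolute constant of Lemma 11.

> **Algorithm 2 (Peel)**
> 1. While $I$ has a profitable $K$-bounded piece, peel it.
> 2. Return the cheaper of the two cycles of Lemma 7, using Collect on $I$ in part (b).

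Each peeling decreases $\tau$, so it deletes a vertex, neutralizes a vertex, or merges two classes of linked vertices. There are therefore $O(N)$ iterations, and Peel runs in polynomial time. Initially $\tau\le U$, so throughout the algorithm
$$1.002\,G+\tfrac32\tau\le\tfrac32U.\tag{2}$$

**Lemma 7 (Completion).** In polynomial time one can find:

(a) a Hamiltonian cycle of cost at most $G+\frac32\tau+\frac12\mathrm{OPT}+p_0$;

(b) given an admissible tour $H$ of $I$, a Hamiltonian cycle of cost at most $\hat w(H)+2G+p_0$.

*Proof.* (a) Let $R$ be a forest attaining $\tau$. Each of its trees contains a neutral vertex, which we take as its root.

Consider each nontrivial component $Q$ of the graph formed by the cross edges of $R$. Keep one edge of $Q$. Replace the others by a path through $V(Q)\cap V_1$ and a path through $V(Q)\cap V_2$, each of length at most $2w(Q)$. The resulting graph $R'$ has the same components as $R$. Its cross edges form a matching, and
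$$\hat w(R')\le\hat w(R)+4w(E_c(R)).$$

Let $O_2$ be the set of odd vertices of $R'$ in $V_2$, and let $O_1$ be the set of its other odd non-root vertices. In each tree, pair the vertices of $O_i$ by (F1), including the root if their number is odd. Let $J_i$ consist of the direct edges between paired vertices. These edges are plain.

A plain edge of $R$ is the only edge of $R'$ leaving the subtree below it. That subtree therefore contains an odd number of vertices of $O_1\cup O_2$, so exactly one of the two pairings uses the edge. Hence
$$w(J_1)+w(J_2)\le w(R)+w(E_c(R)).$$
In the average cost of $R'\uplus J_1$ and $R'\uplus J_2$, a plain edge of $R$ is thus charged at most $\frac32w$, and a cross edge at most $\hat w+5w\le\frac32c$. This average is at most $\frac32\tau$.

By (I1) and (I2), the graph $S_i\uplus R'\uplus J_{3-i}$ connects $I^+$, its non-neutral vertices are good, and its odd vertices lie in $V_i\cup V_0$. Add a $w$-shortest perfect matching on the odd vertices. Its edges are plain, and by (F2) it costs at most $\mathrm{OPT}/2$. A good vertex of odd degree meets at most one cross edge, so it stays good. We obtain an admissible tour of $I^+$. Choose the better $i$, and apply (I3), (F3) and Lemma 1.

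(b) Take the cheaper $S_i$, and pair its odd vertices within its components by (F1). The direct edges are plain and cost at most $w(S_i)$. Together with $S_i$ and $H$, they form an admissible tour of $I^+$. Conclude as in (a). ∎

**Lemma 8 (Residual Optimum).** The instance $I$ has an admissible tour of $c$-cost at most $U+4G$.

*Proof.* Apply Lemma 3 to $I^+$, with $c$ in place of $\hat w$ and with the tour $\sigma^*$. Let $Y$ be a spanning forest of $S_1$, with neutral vertices as the switches. Then $w(Y)\le G$ and $b=0$. In the resulting tour the deleted vertices meet only plain edges, so all their visits can be skipped. ∎

## V. Analysis of Peeling and the Approximation Ratio

Fix a residual instance $I$, and let $L$ be the least $c$-cost of an admissible tour of $I$. By Lemma 1, applied with the cost $c$, this cost is attained by a closed walk $C$ that visits each non-neutral vertex once. Shortcutting $C$ to $V_1\cup V_0$ and to $V_2\cup V_0$ shows that $w(T)\le2L$.

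Put $\eta=10^{-5}$. In this section, $O(\cdot)$ hides only absolute constants. We replace $C$ by a reference graph that is close to $T$, cut that graph into bounded pieces, and average over the pieces. The algorithm computes none of these objects.

### A. A Reference Graph

**Lemma 9 (Charging in Forests).** Let $F$ be a forest, let $X$ be a set of its nodes, and put $\Sigma=\rho(X)+w(F)$.

(a) If $D\subseteq E(F)$ and every component of $F-D$ meets $X$, then $\rho(D)\le\Sigma$.

(b) Suppose that all leaves lie in $X$. Let $X^+$ consist of $X$ and the nodes of degree at least three. Then $\rho(X^+)\le2\Sigma$, and the edges meeting $X^+$ have total $\rho$-value at most $6\Sigma$.

The same holds if several nodes are located at one vertex and inherit its value of $\rho$.

*Proof.* (a) Root the trees. For $e\in D$, let $Q_e$ be the component of $F-D$ just below $e$, and choose $x_e\in X$ in it. Then $\rho(e)\le\rho(x_e)+w(Q_e)+w(e)$. The components $Q_e$ are distinct, so summing gives the claim.

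(b) Root each nontrivial tree at a leaf. Delete one child edge at each node with at least two children. Each resulting component of such a tree contains a leaf, so (a) gives $\rho(X^+)\le\rho(X)+\Sigma\le2\Sigma$.

By (a) with $X^+$ in place of $X$, the child edges of the nodes in $X^+$ contribute at most $\rho(X^+)+w(F)\le3\Sigma$. Their parent edges satisfy the same bound, since each node has only one. ∎

**Lemma 10 (Reference Graph).** There are an even multigraph $Z$ with $E_c(Z)=E_c(C)$ and a connected spanning multigraph $H=Z'\uplus F'$ of $I$ such that:

(a) $Z'$ is even and has degree at most two at non-neutral vertices, every edge of $F'$ is a plain bridge of $H$, and all non-neutral vertices are good in $H$;

(b) $c(Z')\le c(Z)$ and $c(Z)+c(F')\le(1+\eta)L$;

(c) $H$ arises from $T$ by deleting and adding edges, and the multiset $D$ of these edges satisfies $\rho(D)=O(L)$.

*Proof.* *Step 1: marking edges.* Let $M\subseteq E(C)$ be a set of marked edges containing $E_c(C)$, and put $X=V_0\cup V(M)$. Every vertex reaches $X$ along unmarked edges, which are plain. Hence
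$$c(M)+c(T_X)\le L.$$
Let $M'$ be a minimal set of unmarked edges such that $F=T_X\cup M'$ connects the two ends of every unmarked edge. Then $F$ is a forest with $w(F)\le2L$. Lemma 9(a) gives $\rho(M')\le\rho(X)+2L$.

Start with $M=E_c(C)$, for which $\rho(X)\le6L$ by Lemma 2. While $c(M')>\eta L$, add $M'$ to $M$ and recompute $X$, $M'$ and $F$. The added sets are disjoint subsets of $E(C)$, so there are at most $1/\eta$ rounds. Each round raises $\rho(X)$ to at most $3\rho(X)+4L$. At the end,
$$\rho(X)=O(L),\qquad c(M)+c(F)\le(1+\eta)L.$$
Let $J\subseteq F$ be the symmetric difference, over all unmarked edges, of the paths in $F$ between their ends. Then $Z=M\uplus J$ is even and has the same cross edges as $C$. All leaves of $J$ lie in $X$.

*Step 2: making vertices good.* While some vertex meets two marked cross edges and is not isolated in $F$, skip it in $C$. This replaces the two edges by one marked plain edge. Let $M^\circ$ be the final set of marked edges. Then $M^\circ\uplus J$ is even and costs at most $c(Z)$, and all non-neutral vertices are good in $M^\circ\uplus F$.

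The graph $M^\circ\uplus F$ is connected. It connects all vertices that were not skipped, because they lie on a closed walk of marked and unmarked edges. A skipped vertex lies in $X$ and has an edge in $F$. This edge is not in $M'$, since both edges of $C$ at the vertex were marked. So it lies in $T_X$ and leads to a vertex outside $X$, which was not skipped.

*Step 3: forming $H$.* Let $F'\subseteq F\setminus J$ be minimal such that $M^\circ\uplus J\uplus F'$ is connected and spanning. Apply Lemma 1 to each component of $M^\circ\uplus J$, and call the result $Z'$. The components keep their vertex sets, so (a) and (b) follow.

For (c), each deleted or added edge lies in one of the following sets, and each set has $\rho$-value $O(L)$.

- The sets $T\setminus T_X$ and $M'$, by Lemma 9(a).
- The set $M^\circ$. Its ends lie in $X$, and each non-neutral vertex meets at most two of its edges.
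- The set $F\setminus(J\cup F')$, by Lemma 9(a). Every component of $J\cup F'$ meets $X$, because adding $M^\circ$ connects it.
- The edges of $J$ removed by Lemma 1, by Lemma 9(b). Each meets a vertex that lies in $X$ or has degree at least four in $J$.
- The edges created by Lemma 1. Their ends are distinct ends of the removed edges. ∎

### B. Decomposition into Bounded Pieces

**Lemma 11 (Decomposition).** For an absolute constant $K$, the graph $H$ contains edge-disjoint $K$-bounded pieces $P_1,\dots,P_m$, with interiors $A_i$, borders $B_i$ and $Z_{P_i}=Z'\cap P_i$, such that:

(a) the interiors are disjoint, and every edge of $H$ meeting $A_i$ lies in $P_i$;

(b) the set $H_0$ of edges of $H$ that lie in no piece is contained in $F'$;

(c) $\sum_i5\rho(B_i)\le\eta L$.

*Proof.* *Step 1: a forest with tokens.* Replace each neutral vertex of $H$ by one leaf for each incident edge. By Lemma 10(a), the remaining cycles are vertex-disjoint components of $Z'$. On each of them choose an *anchor* of least $\rho$. Detach one cycle edge from the anchor, and let it end at a new leaf located at the anchor. This gives a forest, each tree of which has a neutral leaf.

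Call all these new leaves *tokens*. Attach further token leaves by edges of length zero: one at each anchor, and one at each non-neutral end of each edge of $D$. Each of the cycles contains an edge of $D$, since $T$ is a forest. So the tokens have total $\rho$-value at most $4\rho(D)=O(L)$.

The *core* is the union of the paths between tokens. It contains all edges of $Z'$. Split its nodes using edges of length zero, so that all degrees are at most three.

*Step 2: cutting.* Root each tree of the core at a token. The *level* of a node of degree three is the number of such nodes above it. By Lemma 9(b), these nodes have total $\rho$-value $O(L)$. For a sufficiently large absolute constant $k$, some residue class of levels modulo $k$ therefore has total $\rho$-value at most $\eta L/25$. Call its nodes *cut nodes*. They divide the core into subtrees, called *parts*, with at most $2^k$ leaves each.

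Call a vertex a *border vertex* if it is neutral, or is the location of a cut node, or is the anchor of a cycle through such a location. For part $i$, define:

- $B_i$ as the set of border vertices located in the part;
- $A_i$ as the set of the other vertices located in it, together with the vertices outside the core that hang from them;
- $P_i$ as the set of edges of $H$ that lie in the part or meet $A_i$.

Discard the parts for which $P_i$ is empty.

All core nodes located at a non-border vertex lie in one part. For an anchor this holds because its cycle carries no cut node. This proves (a), and (b) holds because the core contains $Z'$. Each $P_i$ is connected. Its border is nonempty, since $H$ is connected and has a neutral vertex. By Lemma 10(a), $P_i$ is a piece.

*Step 3: border prices.* Each cut node lies in three parts. The only other non-neutral members of the sets $B_i$ are border anchors, and each occurs in this way in at most two parts. The $\rho$-value of such an anchor is at most that of a cut node on its cycle, and the cycles are disjoint. Thus $\sum_i\rho(B_i)\le5\eta L/25$, which proves (c).

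*Step 4: boundedness.* Within a part, each maximal subtree located at a single border vertex contains a leaf of the part. There are at most $2^k$ such subtrees, and at most $2^k$ edges leave each. Hence at most $4^k$ edges of $P_i$ meet $B_i$. Counting tokens shows that at most $2^k$ edges of $D$ meet $A_i$.

Every edge of $T$ leaving $A_i$, and every edge in which $P_i$ differs from $T[A_i]$, is of one of these two kinds. So $K=4^k+2^k$ suffices. ∎

### C. Existence of a Profitable Piece

**Lemma 12 (Exchange).** $\displaystyle\sum_i(\tau-\tau_{P_i})\ge3\tau-2c(H)-c(H_0)$.

*Proof.* For $t\ge0$, let $\Gamma_t$ consist of the links and the edges of $I$ of $c$-cost at most $t$. Let $H_{\le t}$ consist of the edges of $H$ of $c$-cost at most $t$. Denote the numbers of components of these spanning graphs by $n_t$ and $h_t$. Then
$$\int_0^\infty(n_t-1)\,dt=\tau,\qquad\int_0^\infty(h_t-1)\,dt\le c(H).$$

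Fix $t$. Choose $E_t\subseteq\Gamma_t$ with $|E_t|=h_t-n_t$ such that $H_{\le t}\cup E_t$ has the same components as $\Gamma_t$. Let $E_t^i$ be the set of edges of $E_t$ meeting $A_i$. The interiors are disjoint, so
$$\sum_i|E_t^i|\le2(h_t-n_t).$$
Let $r_i$ be the drop in the number of components when $P_i$ is added to $\Gamma_t$. Adding all of $H$ connects $\Gamma_t$, so subadditivity of rank gives
$$\sum_ir_i\ge n_t-1-|\{e\in H_0:c(e)>t\}|.$$

The graph $H_{\le t}\cup(E_t\setminus E_t^i)\cup P_i$ has at most $n_t-r_i+|E_t^i|$ components. All its edges at $A_i$ belong to $P_i$, by Lemma 11(a). Remove the vertices deleted by peeling $P_i$, and replace $P_i$ by the links among its surviving vertices. This keeps the number of components. Since neutralization never raises a cost, the result is a spanning subgraph of the new $\Gamma_t$.

Peeling $P_i$ therefore lowers $n_t$ by at least $r_i-|E_t^i|$. Summing over $i$ and integrating over $t$ gives the lower bound $\tau-c(H_0)-2(c(H)-\tau)$. ∎

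**Lemma 13 (Termination).** If $I$ has no profitable $K$-bounded piece, then $\tau\le0.99935L$ or $c(Z)\le0.012L$.

*Proof.* Suppose that both inequalities fail. Then $L>0$. Put $h=(1+\eta)L$. Lemmas 10(b) and 11 give $c(H)\le h$ and
$$\sum_ip(P_i)\le\tfrac32h-\tfrac12c(Z)-\tfrac32c(H_0)+\eta L.$$
Combine this with Lemma 12. The terms in $c(H_0)$ have a nonnegative sum, so
$$\begin{aligned}\sum_i\Big(\tfrac32(\tau-\tau_{P_i})-1.002\,p(P_i)\Big)&\ge\tfrac92\tau-3h-1.002\Big(\tfrac32h-\tfrac12c(Z)+\eta L\Big)\\&\ge(1.497045-1.002\cdot1.494025)\,L>0.\end{aligned}$$
Hence some $P_i$ is profitable, a contradiction. ∎

### D. The Approximation Ratio

**Lemma 14 (Peel).** Peel returns a Hamiltonian cycle of cost at most $(2-\delta)U+p_0$, where $\delta=2.5\cdot10^{-7}$.

*Proof.* Consider the final residual instance. We omit the additive term $p_0$ below.

*Case 1: $G\ge U/8000$.* By Lemma 7(a) and (2), the cost is at most
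$$2U-0.002\,G\le(2-\delta)U.$$

*Case 2: $G<U/8000$.* Lemma 8 gives $L\le1.0005U$. If $\tau\le0.99935L$, then Lemma 7(a) gives cost at most
$$(0.000125+1.5\cdot0.99935\cdot1.0005+0.5)\,U\le1.9999\,U.$$
Otherwise $c(Z)\le0.012L$ by Lemma 13. Lemmas 6 and 7(b) then give cost at most
$$1.6\cdot1.24\,L+2G\le1.99\,U.\qquad∎$$

**Theorem 1 (Approximation Ratio).** Fix $0<\varepsilon\le1$, and let $\beta\ge1$ satisfy $\hat w(E_c(\sigma^*))\ge\beta\,w(E_c(\sigma^*))$. This holds, in particular, if all bias factors are at least $\beta$. Algorithm 1 runs in polynomial time and returns a Hamiltonian cycle of cost at most
$$\Big(2-\delta\,\frac{\beta-1}{\beta+5}+\varepsilon\Big)\mathrm{OPT}.$$

*Proof.* *Approximation ratio.* If $N_c\le N_0$, Lemma 4 gives the ratio $1.6$. Otherwise put $x=w(E_c(\sigma^*))$, so that $w(\sigma^*)\le\mathrm{OPT}-(\beta-1)x$. Lemmas 5 and 14 bound the cost of the output by each of
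$$2\,\mathrm{OPT}-(\beta-1)x+p_0\qquad\text{and}\qquad(2-\delta)\mathrm{OPT}+6x+p_0.$$
Average these bounds with weights $6/(\beta+5)$ and $(\beta-1)/(\beta+5)$. The terms in $x$ cancel, and (1) gives the claim.

*Running time.* There are $O(1/\varepsilon)$ calls to Small, each polynomial for fixed $\varepsilon$. DoubleTree is polynomial, and so is Peel because $K$ is an absolute constant. The algorithm does not need to know $\beta$. ∎

**Corollary 1 (Uniform Bias).** If all cross edges have the same bias factor $\beta\ge1$, given as part of the input, then the BTSP has a polynomial-time $(2-10^{-8})$-approximation.

*Proof.* If $\beta\le1.3$, the algorithm of [2], [3] for the metric $w$ has ratio at most $1.5\beta\le1.95$. Otherwise Theorem 1 with $\varepsilon=10^{-9}$ gives a ratio of at most $2-\delta/21+10^{-9}<2-10^{-8}$. ∎

**Remark 1 (The Remaining Instances).** Lemma 14 makes no assumption on the bias factors. For small $\varepsilon$, Algorithm 1 therefore also beats $2$ on every instance with $w(E_c(\sigma^*))\le\delta\,\mathrm{OPT}/12$. The analysis fails to pass $2$ only when $\sigma^*$ spends a constant fraction of its cost on nearly unbiased cross edges. The cause is the surcharge, which Lemma 7(a) uses to turn the cross edges of a forest into a matching.

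## VI. Conclusion

We have lowered the ratio for the BTSP from $2\alpha+\varepsilon$ to $2-\delta(\beta-1)/(\beta+5)+\varepsilon$, where $\beta$ is the smallest bias factor. Consequently, the factor $2$ can be beaten when the bias is bounded away from one, and also for every uniform bias. Whether it can be beaten for arbitrary bias factors remains open. It would also be useful to obtain a larger gain with a practical running time, as we have not optimized the constants.
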